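# The Least Possible Fluctuation in Blackwell Prediction of Infinite 0-1 Sequences, and a Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an arbitrary fixed 0-1 sequence is guessed term by term. Blackwell's randomized algorithm always does asymptotically as well as the better constant guess, and no deterministic algorithm does. We ask how much of the randomness has to show in the number of correct guesses. An algorithm has *spread* $h_n$ if, on every sequence, the scores of two independent runs almost surely differ by at most $(1+o(1))h_n$. The Blackwell algorithm does not have spread $n^\gamma$ for any $\gamma<\frac12$. In Sect. 1 we show that requiring spread $c\log n$ lowers the bottom vertex of Blackwell's target triangle from $\frac12$ to exactly $1/(1+e^{1/c})$.

Sect. 2 treats any finite number $k\ge2$ of categories. For nondecreasing $h_n$, Blackwell's guarantee is compatible with spread $h_n$ if and only if $h_n/\log n\to\infty$. When this ratio increases to infinity and $h_n$ varies regularly with index below $\frac12$, we find the least possible regret, including its constant. This constant is smaller for three categories than for two.

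## 1 The Spread of a Prediction Algorithm

Fix a sequence $x_1,x_2,\ldots$ with values in $\{0,\ldots,k-1\}$. The theorem of this section concerns $k=2$, but the definitions and lemmas are stated for all $k\ge2$. The prediction $p_{n+1}$ is a measurable function of $x_1,\ldots,x_n$ and a randomizer, which may come from any probability space. Put
$$e_n=1\{p_n=x_n\},\qquad C_n=e_1+\cdots+e_n,\qquad \bar e_n=C_n/n .$$
We call $C_n$ the *score*. If category $j$ occurs $N_n(j)$ times up to time $n$, the *regret* is $R_n=\max_jN_n(j)-C_n$. An algorithm is *consistent* if $\limsup R_n/n\le0$ almost surely for every sequence.

For $k=2$ let $\bar x_n=N_n(1)/n$ and $\mu_n=(\bar x_n,\bar e_n)$, and write $d$ for Euclidean distance. Consistency says that $d(\mu_n,S)\to0$, where $S$ is the triangle with vertices $(0,1)$, $(1,1)$, $(\frac12,\frac12)$. Lerche and Sarkar (1994) prove this for the Blackwell algorithm. They contrast it with the deterministic scheme that guesses the majority category, which can be wrong at every step of an alternating sequence.

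So the guesses have to be random. To see how random the score has to be, run the algorithm a second time on the same sequence with an independent randomizer, and call the new score $C_n'$. The algorithm *has spread* $h_n$ if, for every sequence,
$$\limsup_{n\to\infty}\frac{|C_n-C_n'|}{h_n}\le1\quad\text{almost surely.}\tag{1}$$
In particular, (1) holds if $C_n$ eventually lies in an interval of length $h_n$ determined by the sequence alone.

**Theorem 1** *Let $k=2$, $0<c<\infty$ and $a=1/(1+e^{1/c})$. Let $S_c$ be the triangle with vertices $(0,1)$, $(1,1)$, $(\frac12,a)$.*

*(a) There is an algorithm with spread $c\log n$ for which $d(\mu_n,S_c)\to0$ almost surely for every 0-1 sequence.*

*(b) For every algorithm with spread $c\log n$ and every $\varepsilon>0$, there is a sequence on which $\limsup\bar e_n\le a+\varepsilon$ almost surely.*

*(c) If $F\subset S_c$ is closed and (a) holds with $F$ in place of $S_c$, then $F$ contains both lower sides of $S_c$.*

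Thus the least value of $\limsup R_n/n$ that can be guaranteed with spread $c\log n$ is
$$\frac12-a=\frac12\tanh\frac1{2c}.$$
As $c\to0$ we obtain the deterministic value $\frac12$, and as $c\to\infty$ we obtain Blackwell's value $0$.

The number $a$ has an informal explanation. Suppose most runs make the same guess, and that guess is right with frequency $a$. A run that tries to catch up by guessing the opposite performs a random walk relative to the others. It falls $h$ behind with probability about $(a/(1-a))^h=e^{-h/c}$, which is $1/n$ for $h=c\log n$.

**The corridor algorithm.** From the data we compute a lower curve $L_n$ and an upper curve $U_n$, and we steer the score toward the corridor between them. Choose positive numbers $\lambda_0\ge\lambda_1\ge\cdots$ with $\sum\lambda_n^2=\infty$, and put
$$V_n=1+\sum_{i<n}\lambda_i^2,\qquad K_n=4+\frac{\sqrt{\log(n+1)}}{\lambda_n}.$$
At time $n$ we will specify vectors $\zeta_n\in[-1,1]^k$ and $y_n\in[0,1]^k$ depending only on $x_1,\ldots,x_n$. The first lists the gain we would like for each possible outcome, and the second lists the gain of the upper curve. Starting from $L_0=U_0=0$, define
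$$s_n=1-\frac{U_n-L_n}{K_n},\qquad z_n=s_n\zeta_n+(1-s_n)y_n,$$
$$L_{n+1}=L_n+z_n(x_{n+1}),\qquad U_{n+1}=\max\{U_n+y_n(x_{n+1}),\,L_{n+1}\}.$$

**Lemma 1** *For all $n$ we have $0\le U_n-L_n<K_n$ and*
$$L_n\ge\sum_{i<n}\zeta_i(x_{i+1})-\sum_{i<n}\frac4{K_i}.\tag{2}$$

*Proof.* Let $g_n=U_n-L_n$ and $b_n=\zeta_n(x_{n+1})-y_n(x_{n+1})$. Then $|b_n|\le2$ and $g_{n+1}=(g_n-s_nb_n)_+$. Moreover,
$$1-\frac{g_n-s_nb_n}{K_n}=s_n\Big(1+\frac{b_n}{K_n}\Big).$$
Since $K_n\ge4$ is nondecreasing, induction gives $0\le g_n<K_n$.

For $g<K$ put $\beta_K(g)=-K\log(1-g/K)-g$. This function is nonnegative and vanishes at $g=0$. For $g\ge0$ its power series shows that it is nonincreasing in $K$. Using $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$, we get
$$\begin{aligned}\beta_{K_{n+1}}(g_{n+1})&\le\beta_{K_n}(g_n-s_nb_n)\\&=\beta_{K_n}(g_n)-K_n\log(1+b_n/K_n)+s_nb_n\\&\le\beta_{K_n}(g_n)-(1-s_n)b_n+4/K_n.\end{aligned}$$
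Now sum, and note that $(1-s_n)b_n=\zeta_n(x_{n+1})-z_n(x_{n+1})$. ∎

The algorithm draws $p_{n+1}$ from a distribution $w_n^-$ when $C_n<L_n$, and from a distribution $w_n^+$ otherwise. The second will be specified in each application. For the first we take any distribution with
$$w_n^-(j)\ge\frac{1-e^{-\lambda_nz_n(j)}}{1-e^{-\lambda_n}}\quad\text{for all }j.\tag{3}$$
Dropping the index $n$, such a distribution exists if
$$\sum_j\big(1-e^{-\lambda z(j)}\big)_+\le1-e^{-\lambda}.\tag{4}$$
A sufficient condition for (4) is that, for some category $\ell$,
$$z\ge0\quad\text{and}\quad z(\ell)+e^\lambda\sum_{j\ne\ell}z(j)\le1.\tag{5}$$
To see this, bound the concave function $1-e^{-\lambda t}$ by its tangent at $1$ for the term $j=\ell$, and by its tangent at $0$ for the other terms.

**Lemma 2** *Let $D_n$ and $\xi_n$ be adapted processes with $D_0=0$, $D_{n+1}\le D_n+\xi_{n+1}$ and $|\xi_{n+1}|\le2$. Suppose that $E(e^{\lambda_n\xi_{n+1}}\mid\text{past until }n)\le1$ whenever $D_n>0$. Then*
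$$\limsup\frac{\lambda_nD_n}{\log V_n}\le1\quad\text{almost surely.}$$

*Proof.* Let $\psi(t)=e^t-1-t$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. For all real $t$ and $\eta$,
$$\psi(t+\eta)\le\psi(t)+(e^t-1)_+(e^\eta-1)+(e^\eta-1-\eta).$$
For $t\ge0$ the right side equals $e^{t+\eta}-1-t-\eta$. For $t<0$ the left side is at most $\psi(\eta)$.

Put $X_n=\psi(\lambda_nD_n)$. Since $\lambda_{n+1}\le\lambda_n$, it follows that
$$E(X_{n+1}\mid\text{past until }n)\le X_n+2e^{2\lambda_0}\lambda_n^2.$$
For $\delta>0$ we have $\sum\lambda_n^2/V_{n+1}^{1+\delta}<\infty$. So $X_n/V_n^{1+\delta}$ is nonnegative, and its conditional expected increments are bounded above by the terms of a convergent series. Such a process converges almost surely to a finite limit (Robbins and Siegmund 1971). Hence the upper limit in the lemma is at most $1+\delta$. ∎

Condition (3) is exactly the hypothesis of Lemma 2 for $D_n=L_n-C_n$ and $\xi_{n+1}=z_n(x_{n+1})-e_{n+1}$. Therefore
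$$C_n\ge L_n-(1+o(1))\frac{\log V_n}{\lambda_n}\quad\text{almost surely.}\tag{6}$$

We need one standard fact. There are probability vectors $\pi_n$, depending only on $x_1,\ldots,x_n$, such that for every sequence
$$\sum_{i<n}\pi_i(x_{i+1})\ge\max_jN_n(j)-O(\sqrt n).\tag{7}$$
Exponential weights with a decreasing learning rate have this property (Cesa-Bianchi and Lugosi 2006, Theorem 2.3). Let $\ell=\ell_n$ maximize $\pi_n$, and let $\mathbf 1_\ell$ be the corresponding unit vector.

*Proof of Theorem 1(a).* Take $\lambda_n=1/c$ and
$$y_n=w_n^+=\mathbf 1_\ell,\qquad\zeta_n=(1-\phi_n)(a,a)+\phi_n\mathbf 1_\ell,\qquad\phi_n=2\pi_n(\ell)-1.$$
Both $(a,a)$ and $\mathbf 1_\ell$ satisfy (5), hence so does their convex combination $z_n$.

If $C_n\ge L_n$, the next step cannot increase $C_n-U_n$. If $C_n<L_n$, then $C_{n+1}<U_{n+1}+1$. Thus $C_n\le U_n+1$ always. With Lemma 1 and (6), this gives almost surely
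$$L_n-(c+o(1))\log n\le C_n\le L_n+o(\log n).\tag{8}$$
Both runs have the same $L_n$, so the algorithm has spread $c\log n$.

Since $a<\frac12$, we have $\zeta_n(j)\ge a+(1-a)(2\pi_n(j)-1)$ for both values of $j$. By (2), (7) and (8),
$$\bar e_n\ge a+(1-a)|2\bar x_n-1|-o(1),$$
which is the assertion. ∎

**The lower bound.** Now consider an arbitrary algorithm. Let $M_n$ be the smallest median of $C_n$. It depends only on $x_1,\ldots,x_n$, and $M_{n+1}-M_n\in\{0,1\}$. For $\lambda>0$ and $0<\sigma\le1$ define
$$\alpha_m(\lambda,\sigma)=\frac1{\lambda\sigma}\log\frac{m-1+e^{-(1-\sigma)\lambda}}{m-1+e^{-\lambda}}=\frac1{\lambda\sigma}\int_{(1-\sigma)\lambda}^{\lambda}\frac{d\tau}{1+(m-1)e^\tau}.\tag{9}$$

**Lemma 3** *Let $H_n\ge0$ be nondecreasing. Suppose that for every sequence, almost surely, $|C_n-C_n'|\le H_n$ for all large $n$.*

*(i) For every sequence, almost surely, $|C_n-M_n|\le H_n$ for all large $n$.*

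*(ii) There is a word $x_1,\ldots,x_{n_0}$ with the following property. Extend it in any way to a length $t>n_0$. Let $\lambda>0$ and $0<\sigma\le1$, and let $B$ be a set of $m\ge2$ categories, where $m=k$ or $\sigma=1$. Then one can choose $x_{t+1},x_{t+2},\ldots\in B$ so that, for all $T>t$,*
$$M_T-M_t\le(T-t)\,\alpha_m(\lambda,\sigma)+\frac{7e^{\lambda(H_T+1)}}{\lambda\sigma}.\tag{10}$$

*Proof.* (i) Fix a first run for which $C_n>M_n+H_n$ at infinitely many times. At each of these times $P(C_n'\le M_n)\ge\frac12$. By Fatou's lemma, the second run satisfies $C_n-C_n'>H_n$ infinitely often with probability at least $\frac12$. By Fubini's theorem, such first runs form a null set. Deviations below the median are treated in the same way.

(ii) For a word of length $n_0$ and an extension to length $n$, consider the event
$$A_n=\{|C_i-M_i|\le H_i\text{ for all }n_0<i\le n\}.$$
Some word has $P(A_n)\ge\frac34$ for all of its extensions. Otherwise we could build an infinite sequence from consecutive blocks, in each of which the bound in (i) fails with probability greater than $\frac14$. By Fatou's lemma this would contradict (i). Fix such a word.

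For $n>n_0$ put $Z_n^\pm=E(e^{\pm\lambda C_n};A_n)$. Each of the events $\{C_n\ge M_n\}$ and $\{C_n\le M_n\}$ meets $A_n$ in probability at least $\frac14$. Hence
$$\tfrac14\le Z_n^\pm e^{\mp\lambda M_n}\le e^{\lambda H_n}.\tag{11}$$
So $\Psi_n=(1-\sigma)\log Z_n^++\log Z_n^-$ satisfies
$$-2\log4\le\Psi_n+\lambda\sigma M_n\le2\lambda H_n.\tag{12}$$

We choose the sequence so as to keep $\Psi_n$ large. Given $x_1,\ldots,x_n$, define two probability vectors $v^\pm$ and factors $q_j^\pm$ by
$$v^\pm(j)=\frac{E(e^{\pm\lambda C_n};\,A_n,\ p_{n+1}=j)}{Z_n^\pm},\qquad q_j^\pm=1+(e^{\pm\lambda}-1)v^\pm(j).$$
We claim that
$$\sum_{j\in B}q_j^-\ge m-1+e^{-\lambda},\qquad\sum_{j\in B}(q_j^+)^{-(1-\sigma)}\le m-1+e^{-(1-\sigma)\lambda}.$$
The first inequality is immediate, and so is the second if $\sigma=1$. If $m=k$, the second follows by summing the convexity bound
$$(q_j^+)^{-(1-\sigma)}\le1-v^+(j)+v^+(j)e^{-(1-\sigma)\lambda}.$$
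The largest ratio of corresponding terms is at least the ratio of the sums. Consequently some $j\in B$ has
$$(1-\sigma)\log q_j^++\log q_j^-\ge-\lambda\sigma\,\alpha_m(\lambda,\sigma).\tag{13}$$
Let $x_{n+1}$ be this $j$, and put $\Delta_n=P(A_n\setminus A_{n+1})$.

On $A_n$ we have $|C_{n+1}-M_{n+1}|\le H_n+1$. By (11) at time $n+1$,
$$q_j^\pm Z_n^\pm=E(e^{\pm\lambda C_{n+1}};A_n)\le Z_{n+1}^\pm\big(1+4\Delta_ne^{\lambda(H_n+1)}\big).$$
Take logarithms, apply (13), and sum over $t\le n<T$. Since $\sum\Delta_n\le\frac14$, the result is
$$\Psi_T\ge\Psi_t-(T-t)\lambda\sigma\,\alpha_m(\lambda,\sigma)-2e^{\lambda(H_T+1)}.$$
Now (10) follows from (12), because $2\lambda H_T+2\log4\le5e^{\lambda(H_T+1)}$. ∎

*Proof of Theorem 1(b).* By (9), we can choose $\lambda<1/c$ and $\sigma>0$ with $\alpha_2(\lambda,\sigma)<a+\varepsilon$. Apply Lemma 3 with $m=k=2$ and $H_n=c'\log n$, where $c<c'<1/\lambda$. The last term in (10) is $O(T^{\lambda c'})=o(T)$, and part (i) of the lemma completes the proof. ∎

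*Proof of Theorem 1(c).* Keep these parameters and fix $0\le\theta<1$. After the initial word, repeat the following two steps forever. First use Lemma 3(ii) until a time $T$ with $M_T+H_T\le(a+\varepsilon)T$. Then append ones until time $T'=\lfloor T/(1-\theta)\rfloor$.

Almost surely, $\bar e_T\le a+\varepsilon$ at all but finitely many of the times $T$. Since $d(\mu_T,S_c)\to0$, it follows that $|\bar x_T-\frac12|\le\varepsilon+o(1)$. Any limit point $(u,v)$ of the points $\mu_{T'}$ lies in $F$ and satisfies
$$\Big|u-\frac{1+\theta}2\Big|\le\varepsilon,\qquad v\le a+(1-a)\theta+\varepsilon.$$
Let $\varepsilon\to0$. As $F$ is a closed subset of $S_c$, it contains $\big(\frac{1+\theta}2,\,a+(1-a)\theta\big)$. These points are dense in the lower right side of $S_c$. Appending zeros gives the lower left side. ∎

## 2 A $k$-Category Generalization

For three categories, consistency means convergence to the top piece of the prediction prism of Lerche and Sarkar (1994). The lowest vertex of that piece has height $\frac13$. For $k$ categories the corresponding height is $1/k$.

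**Theorem 2** *Let $k\ge2$.*

*(a) Let $h_n$ be positive and nondecreasing. A consistent algorithm with spread $h_n$ exists if and only if $h_n/\log n\to\infty$.*

*(b) Let $0<c<\infty$. The largest $a$ for which some algorithm with spread $c\log n$ has $\liminf\bar e_n\ge a$ almost surely on every sequence is*
$$a_k=\frac1{1+(k-1)e^{1/c}}.$$

Above the logarithmic threshold, a small spread is paid for in the speed of convergence. Put
$$\kappa_k=\max\Big\{\frac{k-1}{k^2},\ \frac18\Big\}.$$

**Theorem 3** *Let $h_n$ be nondecreasing and regularly varying with index $\gamma\in[0,\frac12)$. Suppose that $h_n/\log n$ is eventually nondecreasing and tends to infinity. Put*
$$r_n=\kappa_k\,\frac{1-2\gamma}{1-\gamma}\,\frac{n\log n}{h_n}.$$

*(a) There is an algorithm with spread $h_n$ for which $\limsup R_n/r_n\le1$ almost surely on every sequence.*

*(b) For every algorithm with spread $h_n$ and every $\varepsilon>0$, there is a sequence on which $\liminf R_n/r_n\ge1-\varepsilon$ almost surely.*

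For example, spread $(\log n)^2$ costs regret $\frac14n/\log n$ with two categories and $\frac29n/\log n$ with three. From seven categories on, the cost is $\frac18n/\log n$. Extra categories help because a run that is too far ahead can give up successes by guessing a rare one. The construction does this in Case 2 below.

**The construction.** Let $\lambda_n\downarrow0$ with $\sum\lambda_n^2=\infty$. Omitting the index $n$, put
$$\nu=\sqrt\lambda,\qquad\rho=\max\Big\{e^\nu(e^\lambda-1)\frac{k-1}{k^2},\ \frac\lambda{8(1-\nu)}\Big\}.$$
Then $\rho\sim\kappa_k\lambda$. After decreasing finitely many $\lambda_n$, we may assume that $k\rho\le\nu<1$ for all $n$. We use the corridor algorithm with
$$\zeta(j)=\pi(j)-\rho.$$
Note that $\zeta(\ell)>0$. We will choose $y\in[0,1]^k$ so that $z=s\zeta+(1-s)y$ satisfies (4), and so that
$$y(\ell)+e^{-\nu}\sum_{j\ne\ell}y(j)=1.\tag{14}$$

*Case 1.* $s>1-\nu$.

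Take $y=\mathbf 1_\ell$. The positive coordinates of $z$ are those with $\pi(j)>\rho$. If there are $m$ of them, their sum is at most $1-sm\rho$. By concavity and $s\rho\ge\lambda/8$, the left side of (4) is at most
$$m\big(1-e^{-\lambda/m+\lambda^2/8}\big).$$
Hoeffding's (1963) bound for a Bernoulli variable with mean $1/m$ reads
$$1-\frac1m+\frac{e^{-\lambda}}m\le e^{-\lambda/m+\lambda^2/8}.$$
This gives (4).

*Case 2.* $s\le1-\nu$.

For $j\ne\ell$ take
$$y(j)=\frac s{1-s}\big(\rho-\pi(j)\big)_+.$$
The sum $Y$ of these numbers satisfies $Y\le sk\rho/(1-s)\le1$. Put $y(\ell)=1-e^{-\nu}Y$. Then $z(\ell)\ge0$, and $z(j)=s(\pi(j)-\rho)_+$ for $j\ne\ell$. Furthermore,
$$\sum_jz(j)=1-sk\rho+(1-s)(1-e^{-\nu})Y\le1-e^{-\nu}sk\rho,$$
$$(e^\lambda-1)\sum_{j\ne\ell}z(j)\le(e^\lambda-1)\,s\,\frac{k-1}k\le e^{-\nu}sk\rho.$$
Adding these inequalities gives (5), and hence (4).

In both cases, (14) and the tangents of $e^{\nu t}-1$ at $0$ and $1$ show that $\sum_j(e^{\nu y(j)}-1)\ge e^\nu-1$. So we can choose a distribution $w^+$ with
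$$w^+(j)\le\frac{e^{\nu y(j)}-1}{e^\nu-1}\quad\text{for all }j.$$
The algorithm uses $w^+$ whenever $C_n>U_n$. Apply Lemma 2 with $\nu_n$ in place of $\lambda_n$, with $D_n=C_n-U_n$ and $\xi_{n+1}=e_{n+1}-y_n(x_{n+1})$. It gives almost surely
$$(C_n-U_n)_+=O\big((\log n)/\nu_n\big)=o\big((\log n)/\lambda_n\big).$$

We also have $K_n=o((\log n)/\lambda_n)$, $1/K_n=o(\lambda_n)$ and $V_n=O(n)$. Lemma 1, (6) and (7) therefore yield, almost surely on every sequence,
$$|C_n-C_n'|\le\frac{\log V_n+o(\log n)}{\lambda_n},\tag{15}$$
$$R_n\le(\kappa_k+o(1))\sum_{i<n}\lambda_i+O\Big(\sqrt n+\frac{\log n}{\lambda_n}\Big).\tag{16}$$

*Proof of Theorem 2.* (a) If $h_n/\log n\to\infty$, take
$$\lambda_n=\max\Big\{n^{-1/2},\ \sup_{i\ge n}\frac{\log i}{h_i}\Big\}$$
for large $n$. Then (15) gives spread $h_n$, and (16) gives consistency.

Otherwise, there is a $c>0$ with $h_T\le c\log T$ for infinitely many $T$. Given an algorithm with spread $h_n$, apply Lemma 3 with $H_n=2h_n$, $\lambda=1/(4c)$, $m=2$ and $\sigma=1$. Along those $T$ we get almost surely
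$$\limsup\bar e_T\le\alpha_2(\lambda,1)<\tfrac12.$$
The sequence eventually uses only two categories, so $\max_jN_T(j)\ge T/2-O(1)$. The algorithm is not consistent.

(b) In the proof of Theorem 1(a), replace $\zeta_n$ by $(a_k,\ldots,a_k)$, which satisfies (5). Then (8) still holds, and (2) gives $\liminf\bar e_n\ge a_k$. The proof of Theorem 1(b), with $m=k$, shows that no larger value is possible. ∎

*Proof of Theorem 3.* For large $n$ put $\lambda_n=(1-2\gamma)(\log n)/h_n$. This sequence is regularly varying with index $-\gamma$. By Karamata's theorem on partial sums,
$$\sum_{i<n}\lambda_i\sim\frac{n\lambda_n}{1-\gamma}=\frac{r_n}{\kappa_k},\qquad\log V_n\sim(1-2\gamma)\log n.$$
Also $r_n=n^{1-\gamma+o(1)}$, so both $\sqrt n$ and $h_n$ are $o(r_n)$. Part (a) now follows from (15) and (16).

For (b), fix $0<\delta<1$ and take $H_n=(1+\delta)h_n$. Choose $(m,\sigma)=(k,\delta)$ if $k\le6$, and $(m,\sigma)=(2,1)$ if $k\ge7$. Fix a set $B$ of $m$ categories. By (9),
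$$\alpha_m(\lambda,\sigma)=\frac1m-\Big(1-\frac\sigma2\Big)\frac{m-1}{m^2}\lambda+O(\lambda^2)\le\frac1m-(1-\delta)\kappa_k\lambda+O(\lambda^2).$$

Let $t_i=\lfloor e^{\sqrt i}\rfloor$. For all large $i$, fill the block $(t_i,t_{i+1}]$ by Lemma 3(ii), using $\lambda=(1-\delta)\lambda_T$ with $T=t_{i+1}$. Throughout this block, the last term in (10) is at most
$$T^{(1-\delta^2)(1-2\gamma)+\gamma+o(1)}.$$
The exponent is eventually bounded by a constant smaller than $1-\gamma$. There are $O(\log^2n)$ blocks up to time $n$, so these terms total $o(r_n)$.

Since $t_{i+1}/t_i\to1$, we have $\lambda_T\sim\lambda_n$ uniformly within a block. Summing (10) gives
$$M_n\le\frac nm-\big((1-\delta)^2-o(1)\big)r_n.$$
Finally, $\max_jN_n(j)\ge n/m-O(1)$, and Lemma 3(i) gives $C_n\le M_n+o(r_n)$ almost surely. Thus $\liminf R_n/r_n\ge(1-\delta)^2$, which exceeds $1-\varepsilon$ for small $\delta$. ∎

For $k\ge3$ and spread $c\log n$, we have found the best guaranteed success rate, but not the least regret. The index $\gamma=\frac12$ is also left open.

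## 3 Connection with Blackwell's Algorithm and Other Work

Consistent prediction goes back to Blackwell (1956) and Hannan (1957). Lerche (2011) extended the prism construction to any finite number of categories. For $k=2$ and $d_n=d(\mu_n,S)$, Lerche and Sarkar (1994) show that the Blackwell algorithm satisfies
$$E(d_{n+1}^2\mid\text{past until }n)\le\Big(\frac n{n+1}\Big)^2d_n^2+\frac1{2(n+1)^2}.$$
Hence $n^{1-\delta}d_n^2$ converges almost surely for each $\delta>0$, and $R_n\le n^{1/2+o(1)}$. By Theorem 3(b), no algorithm with this property has spread $n^\gamma$ for any $\gamma<\frac12$. Yet by Theorem 2, both convergence theorems of Lerche and Sarkar hold for suitable algorithms with spread $\log n\log\log n$, say.

The corridor algorithm borrows from Blackwell's the use of its own realized score. Some dependence between the randomizations is indispensable. Suppose that a consistent algorithm makes independent predictions on each fixed sequence, and let $x_{n+1}$ always be the category it is least likely to predict. Then $Ee_n\le1/k$, and consistency forces $E\bar e_n\to1/k$. So the variance of $C_n$ has order $n$. By the central limit theorem and the zero-one law,
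$$\limsup|C_n-C_n'|/\sqrt n=\infty\quad\text{almost surely.}$$

The usual way to control a realized score is a martingale inequality, which gives deviations of order $\sqrt n$ in the worst case, up to logarithms. See Cesa-Bianchi, Mansour and Stoltz (2007, Sect. 4.3). We know of no earlier consistent algorithm proved to have spread of smaller order, and of no earlier lower bound on the spread. The regret-variance trade-off of van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022) concerns another quantity, the dispersion of the experts' predictions under strongly convex losses.

The update of $s_n$ in Lemma 1 is a variant of the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007). Sani, Neu and Lazaric (2014) used that update to keep close to one strategy while competing with another, and we use it for the same purpose. The almost supermartingale argument of Lemma 2 follows the pattern of Lerche and Sarkar (1994).
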